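\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{How Uniform Can the Uniform Distribution on Permutations Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The permutations of a nonconstant vector in $\mathbb{R}^q$ lie on a $(q-2)$-sphere. How small can their normalized spherical cap discrepancy be made by a good choice of the vector? Perlman showed that the largest empty cap can be made negligible as $q\to\infty$, but conjectured that the discrepancy cannot. We prove that the least possible discrepancy is $(2-\sqrt2+o(1))/q$. This value is achieved by taking quantiles of a coordinate of the sphere and displacing them in a pattern of period 12. The permutations of the ordinary normal quantiles also approach spherical uniformity, but they are not optimal: their discrepancy is at least $(1/\sqrt2-o(1))/q$.
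\end{abstract}

\section{How close to spherical uniformity can permutations come?}

After centering and scaling, a nonconstant vector in $\mathbb{R}^q$ becomes a point $\by$ of the $(q-2)$-sphere
\[
\cS=\{\mathbf{v}\in\cM\mid \|\mathbf{v}\|^2=q\},\qquad \cM=\{\mathbf{v}\in\mathbb{R}^q\mid v_1+\cdots+v_q=0\}.
\]
We call $\by$ a {\it configuration} and take $y_1\le\cdots\le y_q$. Let $\bX$ be a uniformly random permutation of $\by$, and let $\bU$ be uniformly distributed on $\cS$. For $\bw\in\mathbb{R}^q$ put
\[
H_\bw(x)=\Pr[\bw'\bX\le x]-\Pr[\bw'\bU\le x],\qquad \Delta(\bw)=\sup\nolimits_x|H_\bw(x)|.
\]
Since spherical caps are cut out by halfspaces, the {\it normalized spherical cap discrepancy} of the permutations of $\by$ is
\[
D(\by)=\sup\nolimits_\bw\Delta(\bw).
\]
Note that $\Delta(\bw)$ does not change if $\bw$ is permuted, multiplied by a nonzero scalar, or shifted by a constant vector.

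Perlman [P1], [P2] calls a sequence $\{\by^q\}$ {\it asymptotically permutation-uniform (APU)} if $D(\by^q)\to0$. He showed that the regular configuration, obtained from $(1,\dots,q)'$, is not APU. He then found the maximal configuration, which minimizes the area of the largest empty cap, and showed that this area tends to 0 although the maximal configuration is not APU. He asked whether any APU sequence exists, and tentatively conjectured that none does ([P1], Question 4). We consider his extremal problem with all caps in place of the empty ones.

\medskip\noindent{\it Question 1: How small can $D(\by)$ be for large $q$, and what does a most favorable configuration look like?}

\head{Theorem 1.1.} As $q\to\infty$,
\[
\inf_{\by\in\cS}D(\by)=\frac{2-\sqrt2+o(1)}{q},
\]
and the staggered configuration defined in \S3 achieves this asymptotic value.
\medskip

The constant comes from a conflict between two directions. The direction $(1,0,\dots,0)'$ asks the $y_i$ to be evenly spaced quantiles. The direction $(1,-1,0,\dots,0)'$ asks some of them to be closer together than that. This gives the lower bound (\S2). In \S\S3--6 we show that one configuration can make the best compromise between these two directions and do at least as well, asymptotically, in every other. In \S7 all APU sequences are characterized and the configurations are compared.

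The variable $\bw'\bX$ is a linear rank statistic, and its normal approximation has been studied at length. For a unit vector $\bw\in\cM$, Bolthausen's theorem [Bo] bounds the error by a constant times $\sum|w_j|^3\cdot q^{-1}\sum|y_i|^3$. This quantity is never below $q^{-1/2}$, and it does not tend to 0 when a few components of $\bw$ dominate. The Edgeworth expansions of Does [D] and Schneller [Sn] also need the weights to be spread out. The directions that decide Theorem 1.1 therefore lie outside the useful range of these results. The ideas that we borrow are credited where they are used.

Throughout, $q$ is large, $c$ and $C$ are positive constants not depending on $q$, and $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. The transform of a function $H$ of bounded variation is $\hat H(t)=\int e^{\ii tx}dH(x)$. We set
\[
a=2-\sqrt2\approx.5858,\qquad \eps=a-\tfrac12,\qquad d=2\eps=(\sqrt2-1)^2 .
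\]

\section{A lower bound for the discrepancy.}

The coordinate $U_1$ has variance 1 and density
\[
f(x)\propto\big(1-\tfrac{x^2}{q-1}\big)_+^{(q-4)/2}.
\]
Let $F$ be its distribution function. By spherical symmetry,
\begin{equation}\label{sigma}
\bw'\bU\eqd\sigma(\bw)U_1,\qquad \sigma(\bw)^2=\tfrac{q}{q-1}\textstyle\sum_j(w_j-\bar w)^2 .
\end{equation}
Expanding $\log f$ for $|x|\le q^{1/4}$, and using $f(x)\le Ce^{-x^2/4}$ elsewhere, gives the standard uniform expansions
\begin{align}
f(x)&=\phi(x)-\tfrac1{4q}\phi^{(4)}(x)+O(q^{-2}e^{-x^2/8}),\label{fexp}\\
\hat F(s)&=e^{-s^2/2}\big(1-\tfrac{s^4}{4q}\big)+O(q^{-2}\min(1,s^2)).\label{Fhat}
\end{align}
Inside the support $f'(x)/f(x)=-(q-4)x/(q-1-x^2)$, whence
\begin{equation}\label{mills}
F(x)\le\frac{2f(x)}{|x|}\ \ (x<0),\qquad F(x)\ge\frac{cf(x)}{|x|}\ \ (-\tfrac12\sqrt q\le x\le-1).
\end{equation}
Let $F_\by$ be the distribution function of $X_1$, that is, the empirical distribution function of $y_1,\dots,y_q$.

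\head{Proposition 2.1.} Every $\by\in\cS$ satisfies $D(\by)\ge a/q-C/q^2$.

\head{Proof.} We may suppose that $D=D(\by)<1/q$. The direction $(1,0,\dots,0)'$ gives $|F_\by-F|\le D$, so that
\[
F(y_i)\le\tfrac{i-1}q+D,\qquad F(y_{i+1})\ge\tfrac{i+1}q-D .
\]
Thus the smallest gap $\gamma=\min_i(y_{i+1}-y_i)$ is at least $2(q^{-1}-D)/f(0)$. On the other hand $\Pr[X_1-X_2\le x]=\frac12$ for $0\le x<\gamma$, so by \eqref{sigma},
\begin{equation}\label{slab}
D\ge F\Big(\gamma\sqrt{\tfrac{q-1}{2q}}\,\Big)-\tfrac12 .
\end{equation}
Since $F(x)-\frac12=f(0)x+O(|x|^3)$, it follows that $D\ge\sqrt2(q^{-1}-D)-Cq^{-2}$. Finally, $\sqrt2/(1+\sqrt2)=a$.\done

\section{The staggered configuration.}

Define a sequence of period 12 and mean 0 by
\[
\chi_i=1\ \text{ if } i\equiv0,1,3,4,6,8 \pmod{12},\qquad \chi_i=-1\ \text{ otherwise}.
\]
Let $i_0=12\lfloor\log q\rfloor$. Given $\gamma\in[-\eps,\eps]$, put
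\[
\eta_i=-\gamma\ \ (i\le i_0),\qquad \eta_i=\eps\chi_i\ \ (i_0<i\le q/2),\qquad \eta_{q+1-i}=-\eta_i ,
\]
the middle term being 0 if $q$ is odd, and define
\begin{equation}\label{config}
u_i=i-\tfrac12+\eta_i,\qquad y_i=F^{-1}(u_i/q),\qquad i=1,\dots,q.
\end{equation}
The $y_i$ are symmetric about 0, so $\by\in\cM$. The parameter $\gamma$ will be used to place $\by$ on $\cS$. Let
\[
\cE=q(F_\by-F),\qquad \cE_1(x)=\int_{-\infty}^x\cE .
\]
Then $\cE(x)=\psi(qF(x))$, where $\psi(u)=\#\{i\mid u_i\le u\}-u$ satisfies
\begin{equation}\label{psi}
|\psi(u)|\le\min(a,2u),\qquad \int_{i-1}^i\psi=-\eta_i .
\end{equation}
In particular $F_\by\le3F$. By symmetry and the bound $f(x)\le Ce^{-x^2/4}$,
\begin{equation}\label{basic}
|\cE|\le a,\quad \E X_1^4\le C,\quad y_q^2\le C\log q,\quad \int|\cE|(1+|x|)^3dx\le C\log^2q .
\end{equation}

\head{Lemma 3.1.} For large $q$ there is a $\gamma\in[-\eps,\eps]$ such that $\|\by\|^2=q$. For any such choice, $\int|\cE_1|\to0$.

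\head{Proof.} The function $\cE_1$ is even with compact support, and integration by parts gives $\|\by\|^2-q=2\int\cE_1$. Also
\[
\cE_1(x)=\int_0^{qF(x)}\psi(u)\kappa(u)\,du,\qquad \kappa(u)=\frac1{qf(F^{-1}(u/q))},
\]
and $\kappa$ decreases on $(0,q/2]$. Let $\ell=-F^{-1}(i_0/q)$. By \eqref{mills} we have $|F^{-1}(u/q)|\sim\sqrt{2\log q}$ uniformly for $1\le u\le i_0$, and
\[
\kappa(u)\le\frac2{\ell u}\ \ (0<u\le i_0),\qquad \kappa(u)\ge\frac c{\ell u}\ \ (1\le u\le i_0).
\]
For $x\le-\ell$ this gives $|\cE_1(x)|\le C\ell^{-1}\log(1+qF(x))$, hence
\[
\int_{-\infty}^{-\ell}|\cE_1|\le C\ell^{-2}\log^2i_0\to0 .
\]
By \eqref{psi}, $\int_{i_0}^u\psi$ is bounded for $i_0\le u\le q/2$. The second mean value theorem therefore gives $|\cE_1(x)-\cE_1(-\ell)|\le C/(\ell i_0)$ for $|x|\le\ell$. Thus, uniformly in $\gamma$,
\begin{equation}\label{E1}
\int\cE_1=2\ell\cE_1(-\ell)+o(1),\qquad \int|\cE_1|=2\ell|\cE_1(-\ell)|+o(1).
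\end{equation}
The same theorem applied to $\psi-\gamma$ on $[1,i_0]$ shows that
\[
\ell\cE_1(-\ell)=\gamma\ell\int_1^{i_0}\kappa+O(1),\qquad\text{where}\quad \ell\int_1^{i_0}\kappa\ge c\log i_0\to\infty .
\]
So $\int\cE_1$ has opposite signs at $\gamma=\pm\eps$, and by continuity it vanishes in between. The second assertion follows from \eqref{E1}.\done

Fix such a $\gamma$. We call the vector \eqref{config} the {\it staggered configuration}, and $\by$ denotes it until the end of \S6. Let $m(s)=\E e^{\ii sX_1}$, which is real and even, and let $r=m-\hat F$.

We shall twice use van der Corput's inequality ([KN], Chapter 1, Theorem 2.7): if $k_1<k_2$ are integers and $\Lambda$ is a real $C^2$ function with $|\Lambda''|\ge\rho>0$ on $[k_1,k_2]$, then
\begin{equation}\label{vdc}
\Big|\sum_{k=k_1}^{k_2}e^{2\pi\ii\Lambda(k)}\Big|\le\big(|\Lambda'(k_2)-\Lambda'(k_1)|+2\big)\big(4\rho^{-1/2}+3\big).
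\end{equation}

\head{Lemma 3.2.} Fix $M\ge1$, and allow the constants to depend on $M$.

\noindent(a) Uniformly in $s$, $|r(s)|\le o(1)s^2/q$ and $|m(s)-e^{-s^2/2}|\le Cs^2/q$. On bounded sets the first three derivatives of $m(s)-e^{-s^2/2}$ are $O(q^{-1}\log^2q)$.

\noindent(b) For $|s|\le10Mq$,
\begin{gather*}
|m(s)|+|m'(s)|+|m''(s)|\le C(e^{-s^2/4}+q^{-1/20}),\\
1-m(s)^2\ge c\min(1,s^2).
\end{gather*}
(c) For $\log q\le T\le5Mq$, $\ \int_T^{2T}m(s)^2\,ds/s\le Cq^{-1}(T/q)^{2/3}$.

\head{Proof.} (a) We have
\[
qr(s)=-\ii s\int e^{\ii sx}\cE(x)\,dx=-s^2\int e^{\ii sx}\cE_1(x)\,dx .
\]
Now use Lemma 3.1, \eqref{basic}, \eqref{fexp} and \eqref{Fhat}.

(b) We first show that $|r(s)|\le Cq^{-1/10}$ for $|s|\le11Mq$. For $|s|\le\sqrt q$ this follows from the last display and \eqref{basic}. For larger $|s|$ it suffices, by \eqref{Fhat}, to bound $m(s)$. Let $\nu=q^{-1/10}$ and discard the $O(\nu q)$ indices for which $u_i/q$ is within $\nu$ of $0$, $\frac12$ or $1$. The remaining $u_i$ form 24 arithmetic progressions with difference 12. On the remaining range $Q=F^{-1}$ satisfies
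\[
Q'=1/f(Q)\le C/\nu,\qquad |Q''|=|f'(Q)|/f(Q)^3\ge c\nu .
\]
Along each progression the phase $\Lambda=sy_i/2\pi$ thus has $|\Lambda'|\le C/\nu$ and $|\Lambda''|\ge c\nu q^{-3/2}$. By \eqref{vdc} the corresponding sum is $O(\nu^{-3/2}q^{3/4})=O(q^{9/10})$, as required.

Since $r^{(4)}$ is bounded, Taylor's formula on an interval of length $h=q^{-1/40}$ gives
\[
|r^{(k)}|\le C(h^{-k}q^{-1/10}+h^{4-k})\le Cq^{-1/20},\qquad k=1,2 .
\]
With \eqref{fexp} this proves the first inequality. The second holds near 0 because $\E X_1^2=1$ and $\E X_1^4\le C$. It holds elsewhere because $m(s)-e^{-s^2/2}\to0$ uniformly on the stated range.

(c) We use the device of Gallagher [G]. Let $\Gamma(x)=q^{-1}[\cE(x+T^{-1})-\cE(x)]$. Plancherel's theorem gives
\[
\int\Gamma^2=\frac1{2\pi}\int r(s)^2\,\frac{4\sin^2(s/2T)}{s^2}\,ds\ge\frac cT\int_T^{2T}r(s)^2\,\frac{ds}s .
\]
Now $|\Gamma|\le2/q$, and Chebyshev's inequality for $X_1$ and $U_1$ shows that $\int_{|x|>L+1}|\Gamma|\le2/(TL^2)$. Taking $L=(q/T)^{1/3}$ yields $\int\Gamma^2\le Cq^{-2}(q/T)^{1/3}$. This proves (c) with $r$ in place of $m$. Finally, $\hat F(s)=O(q^{-2})$ for $s\ge\log q$.\done

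\section{Caps determined by two coordinates.}

Two functions govern these caps. The first measures the effect of sampling without replacement. For $|\rho|\le1$ let
\[
\Theta_\rho=\Phi+\tfrac\rho2\Phi''+\tfrac{\rho^2}8\Phi^{(4)},\qquad R(\rho,x)=\Phi\Big(\frac x{\sqrt{1+\rho}}\Big)-\Theta_\rho(x),
\]
where $\Phi(x/0)$ means $1\{x\ge0\}$. The transform of $R(\rho,\cdot)$ is
\begin{equation}\label{Rhat}
e^{-t^2/2}\big(e^{-z}-1+z-\tfrac12z^2\big),\qquad z=\tfrac12\rho t^2 .
\end{equation}

\head{Lemma 4.1.} (a) $|R(\rho,x)|\le\frac12$.

\noindent(b) For every unit vector $\bw$ and every $x$, $\ \sum_{j<k}|R(2w_jw_k,x)|\le.55<a$.

\head{Proof.} (a) By symmetry let $x\ge0$. Since $\Phi(x)-\frac12\ge(x+x^3/3)\phi(x)$,
\[
\Theta_\rho(x)-\tfrac12\ge\big(x+\tfrac{x^3}3-\tfrac x2-\tfrac{x^3}8\big)\phi(x)\ge0,
\]
so $R\le\frac12$. Also $\Phi(x)-\Phi(x/\sqrt2)\le.11$, $|\Phi''|\le1/\pi$ and $|\Phi^{(4)}|\le2/\pi$, so $R\ge-.35$.

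(b) Fourier inversion of \eqref{Rhat}, term by term, gives
\[
|R(\rho,x)|\le\frac1{2\pi}\sum_{k\ge3}\frac{|\rho|^k}k .
\]
Let $|w_1|\ge|w_2|\ge\cdots$ and $\rho_{jk}=2w_jw_k$. For $(j,k)\ne(1,2)$ we have $|\rho_{jk}|\le(w_1^2+2w_3^2)/\sqrt2\le1/\sqrt2$, hence $|R(\rho_{jk},x)|\le.13\rho_{jk}^2$. The sum of these $\rho_{jk}^2$ is at most $2[1-(w_1^2+w_2^2)^2]\le2(1-\rho_{12}^2)$. If $|\rho_{12}|\le.9$, the total in (b) is thus at most $(\log10-.9)/2\pi+.26<.49$. Otherwise, by (a), it is at most $.5+(.26)(.19)<.55$.\done

The second function records the spacings of the $u_i$. Let $I$ be uniform modulo 12 and let $\xi_j=\eps(\chi_{I+j}-\chi_I)$. Then $\xi_j$ takes the values $-d,0,d$ with probabilities $p_j,1-2p_j,p_j$, and a direct count gives
\[
p_j=\tfrac13\ \ (j\equiv1,6,11),\qquad p_j=0\ \ (j\equiv0),\qquad p_j=\tfrac14\ \text{ otherwise}.
\]
Let $g$ be the odd function given by
\[
g(v)=v-\sum_{j\ge1}\Pr[j+\xi_j\le v],\qquad v\ge0 .
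\]
It is bounded, and nonnegative on $[0,\infty)$. The pattern $\chi$ was chosen to make the next inequality true.

\head{Lemma 4.2.} For all real $\tau$ and $\lambda$, $\ \big|\E\, g\big((\tau+\lambda Z)e^{-Z^2/2}\big)\big|\le a$.

\head{Proof.} By Proposition A.1 in the Appendix it suffices to show that
\[
J(s):=\E\, g(se^{-Z^2/2})\le a\qquad(s\ge0),
\]
because $J\ge0$ and $g$ is odd. Explicitly,
\begin{equation}\label{J}
J(s)=\frac s{\sqrt2}-\sum_{j\ge1}\E\Big[2\Phi\Big(\sqrt{2\log_+\tfrac s{j+\xi_j}}\,\Big)-1\Big].
\end{equation}
Each bracket vanishes for $s\le j+\xi_j$ and is concave in $s$ thereafter. So $J$ is continuous, and convex between consecutive points $n+\theta$, where $n\ge1$ is an integer and $\theta\in\{-d,0,d\}$. For $s\le1-d$ we have $J(s)=s/\sqrt2\le a$. It remains to check the points $n+\theta>1-d$.

For the first five we use \eqref{J}. The values $1-d,\,1,\,1+d,\,2-d,\,2$ of $j+\xi_j$ carry the weights $\frac13,\frac13,\frac13,\frac14,\frac12$, and a normal table gives the following bounds.
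\[
\begin{array}{|c|l|c|}\hline
s&\text{arguments of $\Phi$, rounded down}&J(s)<\\ \hline
1&.61&.555\\
1+d&.83,\ .56&.490\\
2-d&1.25,\ 1.09,\ .94&.572\\
2&1.32,\ 1.17,\ 1.03,\ .42&.578\\
2+d&1.38,\ 1.24,\ 1.11,\ .58,\ .40&.488\\ \hline
\end{array}
\]

Now let $s=n+\theta$ with $n\ge3$. The density of $e^{-Z^2/2}$ is $k_0(w)=(\pi\log\frac1w)^{-1/2}$ on $(0,1)$. Put $k_1(w)=(\pi(1-w))^{-1/2}$. The inequality $\log\frac1w\le(1-w)/\sqrt w$ gives $k_0'\ge k_1'$, so $k_1-k_0$ decreases from $\pi^{-1/2}$ to 0. If $v\ge0$ lies at distance $z$ from its nearest integer $j$, then
\[
\int_0^v\big(g-\tfrac12\big)=-\tfrac12z(1-z)-p_j(d-z)_+\ge-\tfrac18 .
\]
Integration by parts therefore gives
\[
J(s)-\tfrac12\le\int_0^1\big(g(sw)-\tfrac12\big)k_1(w)\,dw+\frac1{8s\sqrt\pi},
\]
that is,
\begin{equation}\label{J2}
\sqrt{\pi s}\,\big(J(s)-\tfrac12\big)\le\tfrac43s^{3/2}-\sqrt s+\frac1{8\sqrt s}-2\sum_{j=1}^n\E\sqrt{(s-j-\xi_j)_+}\,.
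\end{equation}
Replacing $\xi_j$ by 0 for all $j<n$ changes the right side by at most
\[
\frac{d^2}6\sum_{k\ge1}(k-2d)^{-3/2}\le\frac{d^2\zeta(3/2)}{6(1-2d)^{3/2}}<.025 .
\]
Next let $S(x)=\frac43x^{3/2}-\sqrt x+\frac1{12\sqrt x}$. With $A=\sqrt{x+1}$ and $B=\sqrt x$,
\[
S(x+1)-S(x)-2\sqrt x=\frac{A-B}{3(A+B)^2}-\frac{A-B}{12AB}\le0 .
\]
Hence $S(s)-2\sum_{j<n}\sqrt{s-j}\le S(1+\theta)$. Since $1/(24\sqrt s)<.025$, \eqref{J2} yields
\begin{equation}\label{J3}
\sqrt{\pi s}\,\big(J(s)-\tfrac12\big)\le S(1+\theta)+.05-2\E\sqrt{(\theta-\xi_n)_+}\,.
\end{equation}
Here $S(1-d)<.187$, $S(1)=\frac5{12}$ and $S(1+d)<.686$. The expectation is 0 for $\theta=-d$, is $p_n(\sqrt2-1)$ for $\theta=0$, and is at least $\frac13$ for $\theta=d$. This gives:
\[
\begin{array}{|l|c|c|}\hline
&\text{right side of \eqref{J3}}<&\eps\sqrt{\pi s}>\\ \hline
\theta=-d&.237&.255\\
\theta=0,\ 12\nmid n&.260&.263\\
\theta=0,\ 12\mid n&.467&.526\\
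\theta=d&.070&.263\\ \hline
\end{array}
\]
In each case $J(s)<\frac12+\eps=a$.\done

\head{Proposition 4.3.} Let $\bw=(\alpha,\beta,0,\dots,0)'$, where $\alpha$ and $\beta$ depend on $q$ and converge to nonzero limits along some sequence of $q$'s. Along that sequence, $\limsup q\Delta(\bw)\le a$.

\head{Proof.} We may assume that $\alpha^2+\beta^2=1$ and $\beta>0$. Let $x=x_q$ be arbitrary, put $\rho=2\alpha\beta$, and write
\[
h(y)=(x-\alpha y)/\beta=\lambda y+\tau .
\]
Counting all pairs of indices and removing the diagonal gives
\[
\Pr[\bw'\bX\le x]=\tfrac q{q-1}\E F_\by(h(X_1))-\tfrac1{q-1}\Pr[(\alpha+\beta)X_1\le x].
\]
Substitute $F_\by=F+\cE/q$. Two integrations by parts, Lemma 3.1 and \eqref{fexp} show that
\begin{align*}
\E F(h(X_1))&=\E F(h(U_1))+\frac{\lambda^2}q\int f'(h(y))\cE_1(y)\,dy\\
&=\Phi(x)-\frac{\alpha^4+\beta^4}{4q}\Phi^{(4)}(x)+o(q^{-1}).
\end{align*}
Since $\sigma(\bw)^2=1-\rho/(q-1)$,
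\[
\Pr[\bw'\bU\le x]=\Phi(x)-\frac\rho{2q}\Phi''(x)-\frac1{4q}\Phi^{(4)}(x)+o(q^{-1}).
\]
Because $1-\alpha^4-\beta^4=\rho^2/2$, these formulas combine to give
\begin{align}
qH_\bw(x)&=\E\,\cE(h(X_1))-\Pr[X_1\le h(X_1)]+\Theta_\rho(x)+o(1)\label{two1}\\
&=\E\,\cE(h(X_1))-R(\rho,x)+o(1).\label{two2}
\end{align}
The second line uses $(\alpha+\beta)^2=1+\rho$, the symmetry of $X_1$, and the uniform convergence $F_\by\to\Phi$.

Let $\omega=|\lambda^2-1|+|\tau|$. After passing to a subsequence, one of four cases occurs.

\smallskip\noindent{\it Case 1: $|x|\to\infty$.} Then $R(\rho,x)\to0$, and \eqref{two2} and $|\cE|\le a$ give the result.

\smallskip\noindent{\it Case 2: $q\omega$ is bounded and $\lambda\to-1$.} Then $\rho\to1$ and $x\to0$, so again $R(\rho,x)\to0$.

\smallskip\noindent{\it Case 3: $x$ is bounded and $q\omega\to\infty$.} By Lemma 4.1(a) it suffices to show that $\E\,\cE(h(X_1))\to0$. We may assume that the affine functions $h(y)$ and $[(\lambda^2-1)y+\lambda\tau]/\omega$ converge, to $h_0$ and $l_0$ say. Neither limit is identically zero. Since $\cE$ is bounded and $F_\by\to\Phi$, it is enough to prove that
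\begin{equation}\label{weyl}
\sum\cE(h(y_i))=o(q),
\end{equation}
where $i$ runs through one residue class modulo 12 and $y_i$ through a fixed compact interval containing no zero of $y\,h_0(y)\,l_0(y)$.

These $u_i$ form an arithmetic progression with difference 12. Also $\cE(h(y_i))=\psi(\Lambda(u_i))$, where $\Lambda(u)=qF(h(y))$ with $y=F^{-1}(u/q)$. Differentiation gives $\Lambda'=\lambda f(h(y))/f(y)$ and
\[
\Lambda''=-\frac{(q-4)\Lambda'}{qf(y)}\cdot\frac{(q-1)[(\lambda^2-1)y+\lambda\tau]+\tau yh(y)}{(q-1-h(y)^2)(q-1-y^2)} .
\]
Thus $|\Lambda'|\le C$ and $|\Lambda''|\ge c\omega/q$. By \eqref{vdc}, for each integer $k\ne0$,
\[
\sum e^{2\pi\ii k\Lambda(u_i)/12}=O\big(1+\sqrt{q/\omega}\,\big)=o(q).
\]
By Weyl's criterion the $\Lambda(u_i)$ are asymptotically equidistributed modulo 12. On their range, $\psi$ agrees with one of finitely many piecewise linear functions of period 12, each of mean 0 by \eqref{psi}. This proves \eqref{weyl}.

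\smallskip\noindent{\it Case 4: $q(\lambda-1)\to\lambda_0$ and $q\tau\to\tau_0$, both finite.} Then $\Theta_\rho(x)\to\frac12$. Put $v_i=qF(h(y_i))-u_i$. Formula \eqref{two1} becomes
\begin{gather*}
qH_\bw(x)=\frac1q\sum_i\psi_i(v_i)+o(1),\\
\psi_i(v):=\#\{j\ne i\mid u_j-u_i\le v\}-(i-1)-v-\eta_i ,
\end{gather*}
and the summands are bounded. Let $y_i$ range over a compact interval not containing 0. There $v_i=(\tau_0+\lambda_0y_i)\phi(y_i)+o(1)$ uniformly, and for bounded $v$ the function $\psi_i$ depends only on the position of $i$ in the periodic pattern. Over twelve consecutive $i$, both $u_{i+j}-u_i$ and $u_i-u_{i-j}$ are distributed as $j+\xi_j$, and $\eta_i$ averages to 0. So the average of these twelve functions $\psi_i$ equals $-g$, except at its jumps. None of the jumps is at 0, and $(\tau_0+\lambda_0y)\phi(y)$ takes each nonzero value only finitely often. Convergence of Riemann sums now gives
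\[
qH_\bw(x)\to-\E\, g\big((\tau_0+\lambda_0Z)\phi(Z)\big),
\]
and Lemma 4.2 completes the proof.\done

\section{The characteristic function of a random permutation.}

For $\theta\in\mathbb{R}^q$ let $\Psi(\theta)=\E e^{\ii\theta'\bX}$ and $m_j=m(\theta_j)$, and put
\[
P=\prod_lm_l,\qquad P_{jk}=\prod_{l\ne j,k}m_l,\qquad c_{jk}=m(\theta_j+\theta_k)-m_jm_k .
\]
The function $\Psi$ is a normalized permanent. Bobkov [B] and Roos [R1] approximated such permanents by the product $P$ of the row means, and [R1] includes higher order terms. The cancellation in elementary symmetric polynomials of centered variables is central to this approach; see also Han and Niles-Weed [HN]. We use the same expansion, with a remainder bound that allows a few $\theta_j$ to be arbitrarily large.

In the next two lemmas $\{1,\dots,q\}$ is divided into sets $B$ and $N$ such that
\begin{equation}\label{hyp}
\sum_{j\in N}\theta_j=0,\qquad b:=\sum_{j\in N}\theta_j^2,\qquad |B|+b\le q^{1/20}.
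\end{equation}

\head{Lemma 5.1.} Uniformly under \eqref{hyp},
\[
\Psi(\theta)=P-\frac1{q-1}\sum_{j<k}c_{jk}P_{jk}+O(q^{-4/3}).
\]

\head{Proof.} Let $a_{ji}=e^{\ii\theta_jy_i}-m_j$, so that $\sum_ia_{ji}=0$, and let
\[
G(z)=\prod_j\Big(m_j+\sum_ia_{ji}z_i\Big),\qquad z\in\mathbb{C}^q .
\]
Write $e_k$ and $s_k$ for the $k$th elementary symmetric polynomial and the $k$th power sum in $\partial/\partial z_1,\dots,\partial/\partial z_q$. Expanding $\prod_j(m_j+a_{j\pi(j)})$ and averaging over permutations $\pi$ gives
\begin{equation}\label{series}
\Psi(\theta)=\sum_{k=0}^q\frac{(e_kG)(0)}{q(q-1)\cdots(q-k+1)} .
\end{equation}
We have $s_1G=0$, hence $e_2G=-\frac12s_2G$. Since $q^{-1}\sum_ia_{ji}a_{ki}=c_{jk}$, the terms with $k\le2$ give the asserted main terms.

Now $|a_{ji}|\le2$, and by \eqref{basic},
\[
|a_{ji}|^2\le C\theta_j^2\log q,\qquad m_ja_{ji}=\ii\theta_jy_i+O(\theta_j^2\log q).
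\]
By \eqref{hyp}, both $|\sum_jm_ja_{ji}|$ and $\sum_j|a_{ji}|^2$ are therefore at most $L:=C(1+|B|+b)\log q$ for every $i$. Applying $x\le e^{x-1}$ to the squared modulus of each factor of $G$, we obtain
\[
|G(z)|\le\exp\big(L\|z\|_1+L^2\|z\|_1^2\big).
\]
Apply Cauchy's estimate in $k$ variables, one for each differentiation, with all radii $1/(L\sqrt k)$. It shows that every $k$th order partial derivative of $G$ at 0 has modulus at most $(e^2L\sqrt k)^k$.

Next use Newton's identity $\sum_ke_k\zeta^k=\exp(\sum_l(-1)^{l-1}s_l\zeta^l/l)$. Terms containing $s_1$ annihilate $G$, and each other $s_l$ is a sum of $q$ derivatives. So $e_kG$ is a combination of $k$th order derivatives of $G$ whose coefficients have total modulus at most the coefficient of $\zeta^k$ in $\exp(q\sum_{l\ge2}\zeta^l/l)$. Evaluation at $\zeta=\frac12\sqrt{k/q}$ bounds this coefficient by $e^{k/4}(4q/k)^{k/2}$. The denominator in \eqref{series} is at least $(q/e)^k$. Thus the $k$th term is at most $(CL/\sqrt q)^k$, and the terms with $k\ge3$ sum to $O(L^3q^{-3/2})=O(q^{-4/3})$.\done

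\head{Lemma 5.2.} Assume \eqref{hyp}, and let $\mu_j$ be the supremum of $|m|+|m'|+|m''|$ on $[\theta_j-\sqrt b,\theta_j+\sqrt b]$. Then
\begin{align*}
\Big|\sum_{j<k;\ j,k\in N}c_{jk}P_{jk}\Big|&\le C(b+b^2)\max_{j<k;\ j,k\in N}|P_{jk}|,\\
\Big|\sum_{k\in N}c_{jk}P_{jk}\Big|&\le Cb\,\mu_j\max_{k\in N}|P_{jk}|\qquad(j\in B).
\end{align*}

\head{Proof.} Let $N_0=\{k\in N\mid|\theta_k|\le1\}$ and $N_1=N\setminus N_0$. Then $|N_1|\le b$ and $|\sum_{N_0}\theta_k|=|\sum_{N_1}\theta_k|\le b$. For $k\in N_0$ we have $m_k\ge\frac12$ and $1/m_k=1+O(\theta_k^2)$. Put $P_j=\prod_{l\ne j}m_l$, so that $|P|\le|P_j|\le|P_{jk}|$.

The variable $Y=\sum_{k\in N_0}(e^{\ii\theta_kX_1}/m_k-1)$ satisfies $|Y|\le Cb(1+X_1^2)$. Since $|c_{kk}|\le\theta_k^2$, the pairs within $N_0$ contribute
\[
\tfrac12P\Big[\E Y^2-\sum_{k\in N_0}c_{kk}/m_k^2\Big]=O\big((b+b^2)|P|\big).
\]
For each $j\in N_1$, the pairs joining $j$ to $N_0$ contribute $P_j\E[(e^{\ii\theta_jX_1}-m_j)Y]=O(b|P_j|)$. There are at most $b^2$ pairs within $N_1$, and $|c_{jk}|\le2$. This proves the first bound.

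For $j\in B$ and $k\in N_0$, Taylor's formula gives
\[
c_{jk}P_{jk}=P_j\big[\theta_km'(\theta_j)+O(\mu_j\theta_k^2)\big],
\]
while $|c_{jk}|\le2\mu_j$ for $k\in N_1$. Summing over $k$ proves the second bound.\done

When \eqref{hyp} cannot be arranged we use an inequality of Roos ([R2], Lemma 4.2). It states that $|\Psi(\theta)|\le A^{\lfloor q/2\rfloor/2}$, where $A$ is the average of $\cos^2\big(\frac12(\theta_j-\theta_k)(y_i-y_l)\big)$ over $j\ne k$ and $i\ne l$. The average of $\sin^2\big(\frac12s(y_i-y_l)\big)$ over $i\ne l$ is at least $\frac12(1-m(s)^2)$. So if all $|\theta_j-\theta_k|\le10Mq$, Lemma 3.2(b) gives
\begin{equation}\label{roos}
|\Psi(\theta)|\le\exp\Big(-\frac cq\sum_{j,k}\min\big(1,(\theta_j-\theta_k)^2\big)\Big).
\end{equation}

\section{The staggered configuration is asymptotically most favorable.}

Together with Proposition 2.1, the next result proves Theorem 1.1.

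\head{Proposition 6.1.} The staggered configuration satisfies $\limsup qD(\by)\le a$.

\head{Proof.} Let $\bw=\bw^q$ be unit vectors in $\cM$ with $|w_1|\ge|w_2|\ge\cdots$. It suffices to prove that $\limsup q\Delta(\bw)\le a$ along any subsequence on which $w_1\to\alpha$ and $w_2\to\beta$. Define the {\it type} $n$ of the subsequence by
\[
n=\begin{cases}0&\text{if }\alpha^2+\beta^2<1,\\ 1&\text{if }\alpha^2=1,\\ 2&\text{if }\alpha^2<1=\alpha^2+\beta^2.\end{cases}
\]
Add a constant $O(1/q)$ to all components of $\bw$ so that $\sum_{j>n}w_j=0$, and put $\delta^2=\sum_{j>n}w_j^2$. In type 0 nothing changes and $\delta=1$. In types 1 and 2, $\delta\to0$. Let $\bw^*=(w_1,\dots,w_n,0,\dots,0)'$ and define
\[
H^*(x)=\begin{cases}-q^{-1}\sum_{j<k}R(2w_jw_k,x)&(n=0),\\ \E H_{\bw^*}(x-\delta Z)&(n=1,2).\end{cases}
\]
Lemma 4.1(b), the bound $|\cE|\le a$ and Proposition 4.3 show, for $n=0,1,2$ respectively, that
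\begin{equation}\label{Hstar}
\limsup q\sup\nolimits_x|H^*(x)|\le a .
\end{equation}
We shall prove that for each fixed $M\ge1$,
\begin{equation}\label{goal}
\int_0^{Mq}|\hat H_\bw(t)-\hat H^*(t)|\,\frac{dt}t=o(q^{-1}).
\end{equation}
Here $\hat H_\bw(t)=\Psi(t\bw)-\hat F(\sigma t)$, where $\sigma=\sigma(\bw)\to1$. In Steps 1--3 the constants may depend on $M$, $\alpha$ and $\beta$. In type 0, \eqref{Rhat} and $|e^{-z}-1+z-\frac12z^2|\le z^2e^{|z|}$ give
\begin{equation}\label{dom}
q|\hat H^*(t)|\le t^4e^{-ct^2}.
\end{equation}
In every type both transforms are $O(t^2)$, so the range $t\le1/q$ can be ignored in \eqref{goal}. On the remaining range, any term that is uniformly $O(q^{-1-c})$ can be ignored. Call $t\in[1/q,Mq]$ {\it low} if $\delta t\le\log^3q$, and {\it high} otherwise.

\smallskip\noindent{\it Step 1: low frequencies, type 0.} Apply Lemmas 5.1 and 5.2 with $\theta=t\bw$, $B=\emptyset$ and $b=t^2$. By Lemma 3.2(a), $\sum_j|m_j-e^{-\theta_j^2/2}|\le Ct^2/q$. Hence
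\begin{gather}
P=e^{-t^2/2}+\sum_j\big(m_j-e^{-\theta_j^2/2}\big)e^{-(t^2-\theta_j^2)/2}+O(t^4/q^2),\label{Pexp}\\
|P_{jk}|\le e^{-ct^2}+Ct^2/q .\nonumber
\end{gather}
With \eqref{Fhat} and \eqref{dom} this shows that for all low $t$,
\begin{equation}\label{dom2}
q|\hat H_\bw(t)-\hat H^*(t)|\le C(t^2+t^4)e^{-ct^2}+Cq^{-1/3}.
\end{equation}

Now fix $t$. From \eqref{Pexp}, \eqref{Fhat} and Lemma 3.2(a),
\[
qe^{t^2/2}\big[P-\hat F(\sigma t)\big]=\tfrac12t^2+\tfrac14t^4\Big(1-\sum w_j^4\Big)+o(1).
\]
With $z_{jk}=\theta_j\theta_k$, the right side is $\sum_{j<k}(-z_{jk}+\frac12z_{jk}^2)+o(1)$. The function $\log m(s)+s^2/2$ and its first two derivatives vanish at 0, and its third derivative is $O(q^{-1}\log^2q)$ on bounded sets. Therefore
\[
\frac{m(\theta_j+\theta_k)}{m_jm_k}=e^{-z_{jk}}+O\Big(\frac{\log^2q}q\,|z_{jk}|\,(|\theta_j|+|\theta_k|)\Big).
\]
These errors sum to $O(q^{-1/2}\log^2q)$, and $\sum_{j<k}(e^{-z_{jk}}-1)$ is bounded. It follows that
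\[
e^{t^2/2}\sum_{j<k}c_{jk}P_{jk}=\sum_{j<k}(e^{-z_{jk}}-1)+o(1).
\]
Lemma 5.1 and \eqref{Rhat} now give $q(\hat H_\bw(t)-\hat H^*(t))\to0$. By \eqref{dom2} and dominated convergence, the low frequencies contribute $o(q^{-1})$ to \eqref{goal}.

\smallskip\noindent{\it Step 2: low frequencies, types 1 and 2.} Take $\theta=t\bw$, $B=\{1,\dots,n\}$ and $b=\delta^2t^2\le\log^6q$. The value $\Psi(t\bw^*)$ is exactly $m_1$ if $n=1$, and exactly $m_1m_2-c_{12}/(q-1)$ if $n=2$. Thus Lemma 5.1 reads
\[
\Psi(t\bw)=\Psi(t\bw^*)\prod_{j>n}m_j-\frac1{q-1}\sum_{j<k,\ k>n}c_{jk}P_{jk}+O(q^{-4/3}).
\]
By Lemma 3.2(b), each of $|\Psi(t\bw^*)|$, $\mu_j$ for $j\le n$, and $|P_{jk}|$ for $j,k>n$ is at most $C(e^{-ct^2}+q^{-1/20})$. By Lemma 3.2(a), $\prod_{j>n}m_j=e^{-b/2}+O(b/q)$. So Lemma 5.2 gives
\[
\big|\Psi(t\bw)-\Psi(t\bw^*)e^{-b/2}\big|\le\frac Cq(b+b^2)\big(e^{-ct^2}+q^{-1/20}\big)+Cq^{-4/3}.
\]
Since $\sigma^2=\sigma(\bw^*)^2+\frac q{q-1}\delta^2$, \eqref{Fhat} gives
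\[
\big|\hat F(\sigma t)-\hat F(\sigma(\bw^*)t)e^{-b/2}\big|\le\frac Cq\,be^{-ct^2}+Cq^{-2}.
\]
As $\hat H^*(t)=\hat H_{\bw^*}(t)e^{-b/2}$, the low frequencies contribute $O(\delta^2/q)+o(q^{-1})=o(q^{-1})$.

\smallskip\noindent{\it Step 3: high frequencies.} Here $\hat F(\sigma t)$ and $\hat H^*(t)$ are $O(q^{-2})$, so only $\Psi(t\bw)$ has to be bounded. Cover the high range, if it is nonempty, by $O(\log q)$ consecutive intervals $[T,2T]$ with $\delta^{-1}\log^3q\le T\le Mq$. If
\[
\sum_j\min\big(1,T^2(w_j-w_k)^2\big)\ge\log^2q\quad\text{for every }k,
\]
then $\Psi(t\bw)=O(q^{-2})$ on $[T,2T]$ by \eqref{roos}.

Otherwise choose a $k$ for which this fails, and let $B=\{j\mid T|w_j-w_k|>1\}$, with complement $N$. Subtract from each $w_j$ the average of $\bw$ over $N$, which is $O(q^{-1/2})$, and call the result $\mathbf{v}$. Then $\Psi(t\bw)=\Psi(t\mathbf{v})$, and
\[
|B|\le\log^2q,\qquad \sum_Nv_j=0,\qquad T^2\sum_Nv_j^2\le\log^2q .
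\]
So Lemmas 5.1 and 5.2 apply to $\theta=t\mathbf{v}$ throughout $[T,2T]$.

Call $j$ {\it large} if $T|v_j|>\log q$. A large index lies in $B$ and has $|m_j|\le Cq^{-1/20}$. The other indices contribute at most $2\log^4q$ to $T^2\sum v_j^2$, whereas $T^2\delta^2\ge\log^6q$. Hence there is a large index outside any set $I$ such that $\sum_{j\notin I}v_j^2\ge c\delta^2$. A sum of squares is smallest about its mean, so this condition holds for $I=\{1,\dots,n\}$ in types 1 and 2, and for every $I$ with $|I|\le2$ in type 0. The indices $1,\dots,n$ are themselves large. Thus there are at least three large indices in types 0 and 2. In type 1 there are at least two, say 1 and $l$, with $|v_l|\le\delta+O(q^{-1/2})$.

Every $P_{jk}$ therefore contains a factor with a large index, except possibly $P_{1l}$ in type 1. In that case $|v_1+v_l|\to1$, so $c_{1l}=O(q^{-1/20})$. We bound the pairs within $B$ one at a time and the other pairs by Lemma 5.2, using $\mu_j\le3$. This gives
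\[
\sum_{j<k}c_{jk}P_{jk}=O(q^{-1/20}\log^4q),
\]
so only the term $P$ in Lemma 5.1 remains. Apply the Cauchy--Schwarz inequality and Lemma 3.2(c) to two of its factors with large indices. In types 0 and 2 a third such factor is available, and we obtain
\[
\int_T^{2T}|P|\,\frac{dt}t\le\begin{cases}Cq^{-1-1/20}&(n=0,2),\\ Cq^{-1}(T/q)^{2/3}(\delta+q^{-1/2})^{1/3}&(n=1).\end{cases}
\]
In both cases the sum over the intervals is $o(q^{-1})$. This proves \eqref{goal}.

\smallskip\noindent{\it Step 4: removing the cutoff.} This is Esseen's smoothing argument. Let $K$ be a random variable with characteristic function $(1-|t|)_+$, and put $H_M(x)=\E H_\bw(x+K/(Mq))$. By Fourier inversion, \eqref{goal} and \eqref{Hstar},
\[
\limsup q\sup\nolimits_x|H_M(x)|\le a .
\]
For an absolute constant $C_0$ we have $\Pr[|K|>\sqrt M]\le C_0/\sqrt M$, and $H_\bw(x)+C_0x$ is nondecreasing. Take a point where $|H_\bw|$ is nearly maximal, and move a distance $1/(q\sqrt M)$ from it, to the right if $H_\bw$ is positive there and to the left otherwise. Evaluating $H_M$ at the new point gives, for $M\ge C_0^2$,
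\[
\sup\nolimits_x|H_M(x)|\ge\Big(1-\frac{2C_0}{\sqrt M}\Big)\Delta(\bw)-\frac{2C_0}{q\sqrt M}.
\]
Let $q\to\infty$ and then $M\to\infty$.\done

\head{Remark 6.2.} Theorem 1.1 has a statistical reading. Replace $q$ exchangeable observations without ties by scores $y_1,\dots,y_q$ according to their ranks, and compute the sample correlation with a fixed nonconstant covariate. With the staggered scores, its distribution function is within $(2-\sqrt2+o(1))/q$ of the normal-theory null distribution function, whatever the covariate. No choice of scores gives a smaller constant.

\section{Comparisons among the configurations.}

Perlman showed that $F_{\by^q}\to\Phi$ is necessary for APU ([P1], Proposition 2.10). The rank coupling of H\'ajek [H] shows that it is also sufficient.

\head{Proposition 7.1.} A sequence $\{\by^q\in\cS\}$ is APU if and only if $F_{\by^q}\to\Phi$.

\head{Proof.} Necessity follows from $|F_{\by^q}-F|\le D(\by^q)$. For sufficiency, realize $\bX$ as the permutation of $\by^q$ that is ordered like $\bU$. Then $\bX-\bU$ is exchangeable and lies in $\cM$, so for every unit vector $\bw\in\cM$,
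\[
\E(\bw'\bX-\bw'\bU)^2=\tfrac1{q-1}\E\|\bX-\bU\|^2=:\nu_q .
\]
Now $\|\bX-\bU\|^2/q\le4$ is the squared quadratic Wasserstein distance between the empirical distributions of $\by^q$ and $\bU$. Both have second moment 1 and converge weakly to $N(0,1)$, the latter in probability because $\bU$ is distributed as a standardized normal sample. Hence $\nu_q\to0$. Since $f$ is bounded, Chebyshev's inequality gives $D(\by^q)\le C\nu_q^{1/3}\to0$.\done

\head{Proposition 7.2.} Let $\breve\by^q\in\cS$ be the normal configuration, with components proportional to $\Phi^{-1}(\frac i{q+1})$. Then $\{\breve\by^q\}$ is APU, but
\[
\liminf qD(\breve\by^q)\ge1/\sqrt2>2-\sqrt2 .
\]

\head{Proof.} The constant of proportionality tends to 1, so Proposition 7.1 applies. Since $(\Phi^{-1})'\ge\sqrt{2\pi}$, the smallest gap is at least $(\sqrt{2\pi}-o(1))/q$. Now use \eqref{slab}, which holds for any configuration with distinct components.\done

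\head{Remark 7.3.} Propositions 5.1 and 5.3 in the January 2019 version of [P1] assert that the normal configuration leaves large caps empty, which contradicts Proposition 7.2. Their proofs use an expansion of $\Phi^{-1}(\frac q{q+1})$ in which $q+1$ is multiplied by $\sqrt{4\pi\log(q+1)}$, whereas it should be divided by this factor.
\medskip

Table 1 collects the results. Its first two rows follow from the limits of the marginal distributions found in [P1], which are uniform on $(-\sqrt3,\sqrt3)$ and degenerate at 0, respectively.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}\hline
configuration&discrepancy as $q\to\infty$&APU\\ \hline\hline
regular&$\ge1-\Phi(\sqrt3)-o(1)$&no\\
maximal&$\ge1/2-o(1)$&no\\
normal&$\ge(1/\sqrt2-o(1))/q$&yes\\
staggered&$=(2-\sqrt2+o(1))/q$&yes\\ \hline
\end{tabular}
\caption{Spherical cap discrepancies of four configurations.}
\end{table}

\section{Concluding remarks.}

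The error in our lower bound is $O(q^{-2})$. The upper bound was obtained by passing to subsequences, and it gives no rate for the $o(1)$ term.

\medskip\noindent{\it Question 2: What is the order of $\inf_\by D(\by)-(2-\sqrt2)/q$?}
\medskip

The empty slab in \eqref{slab} surrounds a reflecting hyperplane of the permutation group. Such slabs occur for the generic orbits of every finite reflection group, which suggests a quantitative form of Question 6 of [P1].

\medskip\noindent{\it Question 3: For the group of permutations and sign changes acting on $\mathbb{R}^q$, is the least discrepancy of an orbit asymptotic to $(2-\sqrt2)/(2q)$?}

\section*{Appendix. A scale mixture representation.}

The following fact reduced Lemma 4.2 to an inequality in one variable.

\head{Proposition A.1.} For any real $\tau$ and $\lambda$ there is a real random variable $V$, independent of $Z$, such that
\[
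(\tau+\lambda Z)e^{-Z^2/2}\eqd Ve^{-Z^2/2}.
\]

\head{Proof.} The case $\lambda=0$ is trivial, so by scaling and symmetry let $\lambda=1$. Put $W=(\tau+Z)e^{-Z^2/2}$. It suffices to show that the law of $W$ given $W>0$ is a scale mixture of the law of $e^{-Z^2/2}$. The negative part is then handled by changing the sign of $\tau$.

The maximum $W_0$ of $W$ occurs at the point $z_0>0$ with $z_0(\tau+z_0)=1$. On $\{W>0\}$ substitute $z_0(\tau+Z)=u=e^t$. Then $W=W_0e^{-A(t)}$, where
\[
A(t)=u-1-t+\frac{(u-1)^2}{2z_0^2},
\]
and $\phi(z)\,dz$ is proportional to $e^{-A(t)}dt$. For $y>0$ the equation $A(t)=y$ has two roots $t_-<0<t_+$. Thus $\log(W_0/W)$ has conditional density proportional to $e^{-y}p(y)$, where
\[
p(y)=\frac1{|A'(t_-)|}+\frac1{|A'(t_+)|}.
\]
The density of $Z^2/2$ is $e^{-y}/\sqrt{\pi y}$. We therefore need a positive measure $\nu$ on $[0,\infty)$ such that $p(y)=\int_{[0,y)}(y-x)^{-1/2}\nu(dx)$ almost everywhere. Abel's inversion formula gives
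\[
\nu[0,y]=\frac1\pi\int_0^y\frac{p(x)\,dx}{\sqrt{y-x}}=\frac1\pi\int_0^1\sqrt{yv}\,p(yv)\,\frac{dv}{\sqrt{v(1-v)}},
\]
and this defines a positive measure if $\sqrt y\,p(y)$ is nondecreasing.

Up to a constant, $\nu[0,y]$ is the period at energy $y$ of an oscillator with potential $A$. The calculation below follows the monotonicity criteria of Schaaf [Sf] and Chow and Wang [CW]. We have
\[
\frac{d}{dy}\big[\sqrt y\,p(y)\big]=\frac1{2\sqrt y}\sum_{t=t_\pm}\frac{(A')^2-2AA''}{|A'|^3}.
\]
It is enough to find a constant $K>0$ such that
\[
(A')^2(K+A')\ge2KAA''\quad\text{for all }t,\tag{A.1}
\]
for then the terms at $t_+$ and $t_-$ are at least $-1/K$ and $1/K$, respectively. The existence of $K$ is unaffected if $A$ is multiplied by $z_0^2$. After doing so, and putting $b=z_0^2-1>-1$, we have
\[
A'=u^2+bu-1-b,\qquad A''=u(2u+b),\qquad A'''=u(4u+b).
\]
Take
\[
k=\frac{8+7b+2b^2}{4+b}>0,\qquad K=1+b+k,
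\]
so that $K+A'=u^2+bu+k$. If $-1<b<0$ then $\frac34\le k\le2$.

At a point where $A''\le0$ we must have $b<0$, so $K+A'\ge k-\frac14>0$ and (A.1) holds. The other points form the half-line $u>\max(0,-b/2)$, which contains $u=1$. There
\begin{align*}
\frac d{dt}\Big[\frac{(A')^2(K+A')}{A''}-2KA\Big]&=\Big(\frac{A'}{A''}\Big)^2\big[3(A'')^2-(K+A')A'''\big]\\
&=\Big(\frac{A'}{A''}\Big)^2u(u-1)\big[8u^2+(8+7b)u+kb\big].
\end{align*}
The last bracket is clearly positive if $b\ge0$. If $b<0$, it exceeds its value at $u=-b/2$, which is $|b|(4-\frac32|b|-k)>0$. So the function being differentiated is smallest at $u=1$, where it vanishes. This proves (A.1).\done

\bigskip
\centerline{\bf References}
\medskip
{\parindent=0pt\parskip=4pt

[B] Bobkov, S. G. (2005). Generalized symmetric polynomials and an approximate de Finetti representation. {\it J. Theoret. Probab.} {\bf 18} 399--412.

[Bo] Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. {\it Z. Wahrsch. Verw. Gebiete} {\bf 66} 379--386.

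[CW] Chow, S.-N. and Wang, D. (1986). On the monotonicity of the period function of some second order equations. {\it \v{C}asopis P\v{e}st. Mat.} {\bf 111} 14--25.

[D] Does, R. J. M. M. (1983). An Edgeworth expansion for simple linear rank statistics under the null-hypothesis. {\it Ann. Statist.} {\bf 11} 607--624.

[G] Gallagher, P. X. (1970). A large sieve density estimate near $\sigma=1$. {\it Invent. Math.} {\bf 11} 329--339.

[H] H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. {\it Ann. Math. Statist.} {\bf 32} 506--523.

[HN] Han, Y. and Niles-Weed, J. (2026). Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836.

[KN] Kuipers, L. and Niederreiter, H. (1974). {\it Uniform Distribution of Sequences.} Wiley, New York.

[P1] Perlman, M. D. (2019). How uniform is the uniform distribution on permutations? arXiv:1901.03386, version of January 2019.

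[P2] Perlman, M. D. (2020). Are random permutations spherically uniform? {\it Electron. J. Probab.} {\bf 25}, no.~9, 1--26.

[R1] Roos, B. (2015). On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices. {\it Proc. Amer. Math. Soc.} {\bf 143}; arXiv:1203.2871.

[R2] Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. {\it Theory Probab. Appl.} {\bf 67}; numbering as in arXiv:2004.11739.

[Sf] Schaaf, R. (1985). A class of Hamiltonian systems with increasing periods. {\it J. Reine Angew. Math.} {\bf 363} 96--109.

[Sn] Schneller, W. (2026). Edgeworth expansions for linear rank statistics -- consolidated version. arXiv:2607.05284.

}

\end{document}
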